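# How Weak Guidance at the Critical Time can Decide Almost Every Pixel in the Two-Image Patch Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambrogioni observed that a guidance pulse steers a diffusion model better at the critical time, where spatial modes soften, than at a random time. We show that this advantage can be total in the analytic patch model of that work, which is trained on two constant images. We consider DDIM and DDPM in dimension $d\ge2$. The patch radius $K$, the ratio of image size to $K$ and the final patch signal-to-noise ratio diverge, and the step size vanishes. In this limit a critical pulse of any fixed positive weight, followed for DDPM by an exponentially decaying tail, aligns all but a vanishing fraction of the pixels with the target class. We also prove a lower bound for samplers with polylogarithmically many steps in $K$. Guidance with weight at most one and bounded control cost per patch produces no limiting alignment if it avoids a window of length $O(\log\log K)$ around the critical time.

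## 1 Introduction

A ferromagnet cooled through its critical point is very sensitive to an external field. Diffusion models also break symmetries during generation [2, 3], often within short time windows [4], and guidance plays the role of the field. Restricting guidance to an intermediate interval is known to help in practice [5]. Ambrogioni [1] connected such timing effects to the softening of spatial modes, building on the local scores of Kamb and Ganguli [6]. In an ImageNet model, pulses at the estimated critical time improved class alignment more than pulses at random times. That work notes that the experiment neither establishes a maximum of susceptibility nor matches the doses of the pulses. How large can the advantage of critical timing be?

Linear theories of the patch model [1, 7] cannot settle this, because the response to a weak pulse stays small for any bounded time after the instability. The question is whether the later motion of domain walls turns a slight bias into a complete one. For zero-temperature Ising dynamics, this is known when the bias is large [8] or the dimension is high [9]. Gheissari and Sly [10], who treat low positive temperatures in the plane, list arbitrarily small bias as open even at zero temperature. An equation close to the deterministic patch sampler also arises as a scaling limit of the Schelling model, whose final clusters were described in one dimension [11].

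We prove that any fixed bias becomes complete as the receptive field grows. The main idea is to follow, at each pixel, the smallest external field that would make that pixel positive. Late denoising acts on this **threshold field** as a median filter. We show that sufficiently regular stationary fields fixed by the filter vary in only one direction, which the symmetry of the lattice then excludes. A separate comparison argument shows that small pulses fail both well before and well after the critical time.

Several tools are borrowed. Threshold maps were combined with hypercontractivity in Gaussian percolation [12], and our regularity estimate adapts the junta arguments of [13, 14]. The energy argument is the one used for fictitious play [15]. Comparison with translates over a varying radius comes from free-boundary theory [16]. Median rigidity and continuous-time median filtering have been studied for arbitrarily small windows [17, 18], whereas our window has a fixed size after rescaling.

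## 2 Background on the patch score model

Images live on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L\ge10K$. The receptive field is $\Omega=\{-K,\dots,K\}^d$, its size is $Q$, and $Jf(i)=Q^{-1}\sum_{v\in\Omega}f(i+v)$. Lattice distances use the maximum norm. Constants $c,C$ depend only on $d$ unless indicated.

The forward process has $\alpha=e^{-t/2}$ and $\sigma^2=1-e^{-t}$. For the dataset $\{\pm\mathbf 1\}$, the optimal local denoiser is [1, 6]
$$m=\tanh(aY),\qquad a=\sqrt Q\,\alpha/\sigma,\qquad Y=\sqrt Q\,Jx/\sigma .$$
Here $a^2$ is the signal-to-noise ratio of a patch. The uniform mode loses stability at $t_c=\log(Q+\sqrt{Q^2+1})$ [1], where $a\in(1/2,1)$.

We sample on the grid $a_n=a_0e^{n\Delta}$, $0\le n\le N$, with $a_0\le1/2$, $a_N\ge1$ and $\Delta\le1/10$. Given independent standard Gaussian images $\xi_n$, set $x_0=\sigma_0\xi_0$ and
$$x_{n+1}=\alpha_{n+1}D_n+\sigma_{n+1}\Big(\lambda\,\frac{x_n-\alpha_nD_n}{\sigma_n}+\sqrt{1-\lambda^2}\,\xi_{n+1}\Big).$$
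DDIM has $\lambda=1$ and DDPM has $\lambda=e^{-\Delta}$. The schedule is not slowed and the noise is not weakened.

The denoiser conditioned on the class $+\mathbf 1$ equals $1$. Guidance with deterministic weights $g_n\in[0,1]$ uses
$$D_n=m_n+g_n(1-m_n).$$
This is the classifier-free direction, measured from the unconditional model, since the conditional model is already exact. The output is $m_N$. We define
$$M(g)=\mathbb E\,m_N(0),\qquad \operatorname{dose}(g)=\Delta\sum_{n<N}(a_ng_n)^2 .$$
The expected fraction of pixels with the wrong sign is at most $1-M(g)$, and $M(0)=0$. In the reverse SDE, four times the dose bounds the Girsanov cost of guidance per $Q$ pixels.

Put $\delta=1-\lambda e^{-\Delta}$ and $p_{nk}=\delta(1-\delta)^{n-1-k}$. Then
$$\Delta/2\le\delta\le2\Delta,\qquad \delta\ge1/(3N),\qquad a_np_{nk}\le\delta a_{k+1}.$$
Unrolling the sampler gives
$$Y_n=G_n+H_n+a_n\sum_{k<n}p_{nk}\gamma_k\,Jm_k,\qquad m_n=\tanh(a_nY_n).\tag{1}$$
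The *gains* are $\gamma_k=1-g_k$, and the *field* is $H_n^g=a_n\sum_{k<n}p_{nk}g_k$. The noise, which has unit variance at each site, is
$$G_n=\sqrt Q\sum_{k\le n}\lambda^{n-k}\omega_kJ\xi_k,\qquad \omega_0=1,\quad\omega_k=\sqrt{1-\lambda^2}\ \ (k\ge1).$$
We also use (1) with other gains in $[0,1]$ and other fields. Its solution is nondecreasing in every entry of $G+H$, and satisfies
$$Y_{n+1}=\lambda Y_n+\delta a_{n+1}\gamma_nJm_n+(G_{n+1}-\lambda G_n)+(H_{n+1}-\lambda H_n).\tag{2}$$

## 3 From soft modes to guidance leverage

For $\varepsilon\in(0,1]$, the *critical pulse* $g^\varepsilon$ equals $\varepsilon$ when $1/2\le a_n\le1$ and vanishes earlier. For $a_n>1$, it equals $0$ for DDIM and $\varepsilon/a_n$ for DDPM.

**Theorem 1.** *Let $d\ge2$, $\varepsilon\in(0,1]$ and $\eta>0$. There is $C_0=C_0(d,\varepsilon,\eta)$ such that, for both samplers,*
$$\min\{K,\ L/K,\ 1/\Delta,\ a_N\}\ge C_0\quad\Longrightarrow\quad M(g^\varepsilon)\ge1-\eta .$$

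There is no upper bound on the image size. At a fixed final time, $a_N$ is of order $\sqrt Q$, so its condition holds for large $K$. Letting $\Delta\to0$ gives the same statement for the probability-flow ODE and the reverse SDE.

**Theorem 2.** *Let $A=2d+8$ and $K\ge N^A$. If $g_n\min\{a_n,1\}\le N^{-A}$ for every $n$, then $0\le M(g)\le C/N$ for both samplers.*

Thus effective guidance needs a large weight if it is very early, and a large dose if it is very late.

**Corollary 3.** *Fix $d\ge2$, $\varepsilon\in(0,1]$ and the final time. Let $K\to\infty$, $L/K\to\infty$ and $\Delta\to0$, with $N\le(\log K)^{O(1)}$. Let $\mathcal W=\{n:N^{-A-2}\le a_n\le N^{A+2}\}$. For both samplers:*

1. *$M(g^\varepsilon\mathbf 1_{\mathcal W})\to1$.*
2. *$M(g)\to0$ uniformly over schedules with values in $[0,1]$ that vanish on $\mathcal W$ and have dose at most $N$.*

The dose in part 1 is at most $\varepsilon^2$ for DDIM and $O(\varepsilon^2\log N)$ for DDPM, far below what part 2 allows. On $\mathcal W$ we have $|t-t_c|=O(\log\log K)$, whereas $t_c\sim d\log K$. A dose-matched pulse with weight at most one and duration $O(\log\log K)$, placed at a uniformly random time, misses $\mathcal W$ with probability tending to one. The critical and random pulses therefore have limiting alignments $1$ and $0$.

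## 4 Analysis of the critical pulse

### 4.1 The threshold field

Fix gains satisfying
$$0\le1-\gamma_k\le\min\{1,1/a_k\},\tag{3}$$
as those of the critical pulse do. Let $Y^h,m^h$ solve (1) with the constant field $H_n=h$. Since $\partial_hY_n^h(i)\ge1$, there is a unique value $h=u_n(i)$ at which $Y_n^h(i)=0$, and
$$\big|m_n^h(i)-\operatorname{sgn}(h-u_n(i))\big|\le2e^{-2a_n|h-u_n(i)|}.\tag{4}$$
The joint law of the thresholds is invariant under translations and signed permutations of the coordinates. Each threshold is odd in $G$, hence centered.

Call a random variable *tame* if it equals $F(G)$ for a $C^1$ function with $\sum_{n,i}|\partial F/\partial G_n(i)|\le1$. Each threshold is tame: it is smooth, nonincreasing in $G$, and decreases by $s$ when $s$ is added to every entry of $G$.

**Lemma 4.** *The following bounds hold uniformly in the parameters.*

*(a) For $q\ge2$ and $|e|\le K$, we have $\|u_n(0)\|_q\le C_q$ and $\|u_n(e)-u_n(0)\|_q\le C_q(|e|/K)^{1/8}$.*

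*(b) For an integer $3\le R\le L/K$, the average of the translates of a tame variable over a cube of side $RK$ has variance at most $C/\sqrt{\log R}$.*

The proof is in Appendix A. Our goal is to show that $u_N(0)\to0$.

### 4.2 Denoising as median filtering

For $n\ge1$, define probability weights on $\{0,\dots,n-1\}$ by $\pi_n(k)=p_{nk}+(1-\delta)^n\mathbf 1_{k=0}$. Set
$$\Psi_n(h)=\sum_k\pi_n(k)\,\frac1Q\sum_{j\in\Omega}|h-u_k(j)| .$$
Its minimizers are the medians of the earlier thresholds in the receptive field. Define an energy and a dissipation by
$$\mathcal E_n=\sum_k\pi_n(k)\,\mathbb E\Psi_n(u_k(0)),\qquad \mathcal D_n=\mathcal E_n-\mathbb E\min\Psi_n .$$
They satisfy $0\le\mathcal D_n\le\mathcal E_n\le2\,\mathbb E\Psi_n(0)\le C$.

**Lemma 5.** *If $a_n\ge1$, then*
$$\mathbb E\Psi_n(u_n(0))\le\mathbb E\min\Psi_n+Ca_n^{-1/2},\tag{5}$$
$$\mathcal E_{n+1}\le\mathcal E_n-2\delta\mathcal D_n+C\delta(\delta+a_n^{-1/2}).\tag{6}$$

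*Proof.* Write $u=u_n(0)$ and $Z(h)=\sum_kp_{nk}\gamma_kJm_k^h(0)$. The function $Z$ is nondecreasing, and (1) gives $Z(u)=-(G_n(0)+u)/a_n$. We compare it with
$$\Psi_n'(h)=\sum_k\pi_n(k)\,J\operatorname{sgn}(h-u_k)(0).$$
Steps with $a_k<\sqrt{a_n}$ include $k=0$ and have total weight at most $Ca_n^{-1/2}$. At every other step, (3) and (4) give $1-\gamma_k\le a_n^{-1/2}$ and $\int|m_k^h-\operatorname{sgn}(h-u_k)|\,dh\le2a_n^{-1/2}$. Integrating from $u$ to $h$ yields
$$\Psi_n(h)-\Psi_n(u)\ge(h-u)Z(u)-Ca_n^{-1/2}(1+|h-u|).$$
A minimizer $h$ satisfies $|h|\le\Psi_n(h)+\Psi_n(0)\le2\Psi_n(0)$. Taking expectations and using Lemma 4(a) proves (5).

By stationarity and $\Omega=-\Omega$, the quantity $\sum_{j\in\Omega}\mathbb E|u_k(0)-u_l(j)|$ is symmetric in $k,l$. Since $\pi_{n+1}=(1-\delta)\pi_n+\delta\mathbf 1_{\{n\}}$, we obtain
$$\mathcal E_{n+1}=(1-\delta)^2\mathcal E_n+2\delta(1-\delta)\,\mathbb E\Psi_n(u_n(0))+O(\delta^2).$$
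Inserting (5) proves (6). ∎

### 4.3 Stationary median fields are flat

Let $W=[-1,1]^d$. The next result excludes jammed networks of curved walls.

**Proposition 6.** *Let $f$ be a stationary random continuous function on $\mathbb R^d$ whose $1/10$-Hölder norm on the unit ball has finite moments of all orders. Suppose that almost surely $f(x)$ is a median of $f$ on $x+W$ for every $x$. Then almost surely there is a unit vector $\nu$ such that $f(x)$ depends only on $\nu\cdot x$.*

*Proof.* **Crossings.** Fix levels $h<h'$ and a unit vector $e$. Put $P=\{f\le h\}$ and $P'=\{f\ge h'\}$. On a line parallel to $e$, a *crossing* is a component of the complement of $P\cup P'$ with one endpoint in each set. Record it by its endpoint $y\in P$ and its length $\ell$. Call it *entering* if its other endpoint is $y-\ell e$, and *leaving* otherwise.

Count the crossings on each line and integrate over $e^\perp$. This defines stationary random measures $\mu_+$ for entering crossings and $\mu_-$ for leaving crossings. In a bounded region, crossing lengths are bounded below by a negative power of a local Hölder norm. Hence the mass of crossings with $y$ in a bounded set has a finite second moment.

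**An inequality at each crossing.** Let $(x,\ell)$ be entering. By the median property, $P$ fills at least half of $x+W$ and $P'$ fills at least half of $x-\ell e+W$. Thus
$$\int_{x+W}\big(\mathbf 1_P(z)+\mathbf 1_{P'}(z-\ell e)-1\big)\,dz\ge0.\tag{7}$$
On any line parallel to $e$, with coordinate $s$, the integrand is almost everywhere at most
$$\sum_{(y,\ell')\text{ entering}}\big(\mathbf 1_{s>y}-\mathbf 1_{s>y+\ell-\ell'}\big)-\sum_{(y,\ell')\text{ leaving}}\mathbf 1_{y<s<y+\ell+\ell'}.\tag{8}$$
To see this, note that crossings are locally finite, and each interval left after removing them meets at most one of $P,P'$. Enlarge the two sets so that each such interval belongs to exactly one. For the enlarged sets, the integrand equals (8) when $\ell=0$. Shifting $P'$ by $\ell$ moves each of its endpoints by $\ell$, which gives (8) in general.

Define the oriented integral $w(z,s)=\int_0^s\mathbf 1_W(z+re)\,dr$. Combining (7) and (8),
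$$\int w(y-x,\ell+\ell')\,\mu_-(dy,d\ell')\le\int w(y-x,\ell-\ell')\,\mu_+(dy,d\ell').\tag{9}$$

**Cancellation.** Integrate (9) against $\mu_+(dx,d\ell)$ over $x\in[0,1)^d$ and $\ell\le\ell_0$, and take expectations. On the right, terms with $\ell'>\ell_0$ are nonpositive. The remaining terms are absolutely integrable by the second-moment bound. They change sign when the two crossings are exchanged, because $W=-W$ implies $w(-z,-s)=-w(z,s)$. By stationarity, restricting $x$ to the unit cube gives the same expectation as restricting $y$ to it (the mass-transport principle). These terms therefore have expectation zero.

The left side is nonnegative, and $w(z,s)>0$ when $s>0$ and $z$ is interior to $W$. Let $\ell_0\to\infty$. Almost surely, no open Euclidean ball of diameter one is charged by both $\mu_+$ and $\mu_-$.

**Flatness.** This holds simultaneously for rational $h<h'$ and a countable dense set of directions. Suppose $f$ is not monotone on some segment inside such a ball. Then there are three collinear points whose middle value is strictly above both others or strictly below both. This persists under small translations and rotations. For suitable $h,h',e$, a positive measure of lines then has crossings of both kinds in the ball, a contradiction.

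It follows that $\{f<h\}$ and $\{f\ge h\}$ are both convex in each such ball, for every real $h$. Their common boundary in the ball is empty or a hyperplane section. Continuing through overlapping balls shows that $\partial\{f<h\}$ is a union of disjoint hyperplanes. Since $f=h$ on them, hyperplanes from different levels are also disjoint, so all are parallel. Finally, $f$ is constant on every hyperplane parallel to them. Otherwise that hyperplane would meet some $\partial\{f<h\}$ without being contained in it. ∎

### 4.4 The continuum limit

**Lemma 7.** *Let $d\ge2$. Along any sequence of systems and steps with $K\to\infty$, $L/K\to\infty$ and $\mathcal D_n\to0$, we have $\mathbb E\Psi_n(0)\to0$.*

*Proof.* **Compactness.** Extend $u_k$ periodically, rescale space by $1/K$, and interpolate multilinearly to obtain $U_k\in C(\mathbb R^d)$. By Lemma 4(a) and Kolmogorov's criterion, its $1/10$-Hölder norm on each ball has uniformly bounded moments of all orders.

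Let $\Pi_n$ be the random probability measure that puts mass $\pi_n(k)$ on $U_k$. Its mean measures are tight for locally uniform convergence. So every subsequence has a further subsequence converging in law to a random probability measure $\Pi$. The law of $\Pi$ is invariant under all translations and signed permutations. The moment bounds pass to the limit and give uniform integrability below. It suffices to show that $\Pi$ is concentrated on the zero function.

Define
$$\Psi^x(h)=2^{-d}\int\Pi(df)\int_{x+W}|h-f(y)|\,dy .$$
Since $\mathcal D_n\to0$, we have $\mathbb E\int\big(\Psi^x(f(x))-\min\Psi^x\big)\Pi(df)=0$ for each $x$. By continuity, almost surely,
$$f(x)\text{ minimizes }\Psi^x\quad\text{for all }x\text{ and all }f\in\operatorname{supp}\Pi.\tag{10}$$

Let $\phi(f)$ be a $C^1$ Lipschitz function of finitely many values of $f$, and let $\phi_R$ be the average of its translates over $[0,R]^d$. Let $\bar f_R$ be the average of $f$ over that cube. Convex combinations of tame variables are tame, and thresholds are centered. Lemma 4(b) therefore gives, as $R\to\infty$ through integers,
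$$\operatorname{Var}\Big(\int\phi_R\,d\Pi\Big)\to0,\qquad\mathbb E\int\bar f_R^{\,2}\,\Pi(df)\to0.\tag{11}$$

**The measure $\Pi$ is a point mass.** Suppose two functions in its support take values $h<h'$ at some point. By (10), the set $S$ of points $y$ where both $h$ and $h'$ minimize $\Psi^y$ is nonempty.

Take $y\in S$. The distribution of values defining $\Psi^y$ gives no mass to $(h,h')$ and mass $1/2$ to each side. By continuity, each function in the support is either at most $h$ throughout $y+W$ or at least $h'$ throughout it. Both kinds occur, so (10) and convexity imply $y+W\subset S$. Hence $S=\mathbb R^d$.

Half the mass of $\Pi$ thus lies on functions that are everywhere at most $h$, and half on functions that are everywhere at least $h'$. Then $\int\bar f_R^{\,2}\,\Pi(df)\ge(h'-h)^2/8$ for every $R$. By (11) and Fatou's lemma, this has probability zero.

**The point is zero.** Write $f$ for the function carrying $\Pi$. It is fixed by the median filter by (10). It is ergodic by (11) and the mean ergodic theorem. By Proposition 6, the directions along which $f$ is constant form a subspace of codimension at most one. Ergodicity makes this subspace deterministic, so it is invariant under signed permutations. For $d\ge2$, no hyperplane has that property. Thus $f$ is constant, and (11) shows that it is zero. ∎

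**Proof of Theorem 1.** Consider any sequence along which all four parameters diverge, and put $\tau=\min\{\Delta^{-1/2},\frac12\log a_N\}$. Sum (6) over the last $\lfloor\tau/\Delta\rfloor$ steps. The errors total at most $C\tau(\Delta+a_N^{-1/4})\to0$. One of these steps therefore has $\mathcal D_n\le C/\tau\to0$ and $\mathcal E_N\le\mathcal E_n+o(1)$.

Lemma 7 gives $\mathcal E_n\to0$, so $\mathcal D_N\le\mathcal E_N\to0$. Apply Lemma 7 again at step $N$. With (5),
$$\mathbb E|u_N(0)|\le\mathbb E\Psi_N(u_N(0))+\mathbb E\Psi_N(0)\to0 .$$
By (4), for any gains satisfying (3),
$$\mathbb E\,m_N^h(0)\to1\qquad\text{for every fixed }h>0.\tag{12}$$

It remains to compare the pulse $g=g^\varepsilon$ with a constant field. We use the gains $1-g$ in all systems. Let $n_1$ be the first step with $a_{n_1}>1$. The steps with $a_k\in[1/2,1]$ have total weight $\sum p_{n_1k}\ge0.4$. Monotonicity then gives $Y_{n_1}\ge Y^0_{n_1}+0.4\varepsilon$ for the guided solution $Y$.

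On the other hand, $e_n=\|Y^h_n-Y_n^0\|_\infty$ satisfies
$$e_n\le h+\sum_{k<n}\delta a_{k+1}a_k\,e_k .$$
Gronwall's inequality gives $e_{n_1}\le Ch$. Hence $Y_{n_1}\ge Y_{n_1}^{h_1}$ for some $h_1=c\varepsilon\le\varepsilon$. For $n\ge n_1$, both samplers satisfy
$$H^g_{n+1}-\lambda H^g_n=\delta a_{n+1}g_n\ge(1-\lambda)h_1 .$$
The recursion (2) therefore preserves the ordering, and (12) completes the proof. ∎

## 5 Analysis of early and late guidance

Early guidance is limited because it barely changes the noise. Late guidance can be much larger than the noise and needs another argument. We show that a tiny constant field moves the domain walls by a margin that a late field cannot use up.

**Lemma 8.** *Let $K\ge N^A$, $h=N^{-d-2}$ and $\beta=2N^{-A}$. Let $Y,Y'$ solve (1) with the same noise and the same gains satisfying (3). Suppose their fields satisfy*
$$|H_n|\le1+\beta a_n,\qquad H_n'\ge H_n+h-\beta a_n .$$
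*Then $\mathbb E\,m'_N(0)\ge\mathbb E\,m_N(0)-C/N$.*

*Proof.* We may assume that $N$ is large in terms of $d$. Extend all images periodically. Put $\rho=\lfloor Kh^2/N^2\rfloor\ge1$ and $a_*=h/(4\beta)=N^{d+6}/8$.

We have $\mathbb E(G_n(i)-G_n(j))^2\le C|i-j|/K$. Apply the Gaussian maximal bound (G) of Appendix A in each box of side $K$. With probability at least $1-C/N$,
$$|G_n(i)|\le N,\qquad|G_n(i+e)-G_n(i)|\le h/4$$
for all $n\le N$, $|i|\le(N+2)K$ and $|e|\le N\rho$. We work on this event.

Call $(i,j)$ an *$n$-pair* if $|i|\le(N-n)K$ and $|j-i|\le(N-n)\rho$. Then $(i+v,j+v+e)$ is a $k$-pair whenever $k<n$, $v\in\Omega$ and $|e|\le\rho$. We prove by induction that each $n$-pair satisfies one of two alternatives:

* **(I)** $Y'_n(i)\ge Y_n(j)+h/2$.
* **(II)** $a_n>a_*$, and either $Y_n(j)\le-1$ or $Y_n'(i)\ge1$.

For a $k$-pair $(i,j)$, either alternative implies
$$m_k'(i)\ge m_k(j)-\beta\,\mathbf 1_{a_k>a_*}.\tag{13}$$
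Since $a_*h$ is large, either also implies
$$a_k\ge e^{-4}a_*\ \text{ and }\ m_k(j)\ge-0.9\quad\Longrightarrow\quad m'_k(i)\ge0.95.\tag{14}$$

Now let $(i,j)$ be an $n$-pair. Subtracting the two equations (1) gives
$$Y_n'(i)-Y_n(j)\ge\tfrac34h-\beta a_n+a_n\sum_{k<n}\frac{p_{nk}\gamma_k}Q\sum_{v\in\Omega}\big(m_k'(i+v)-m_k(j+v)\big).\tag{15}$$
If $a_n\le a_*$, the sum is nonnegative and (I) holds. If $a_n>a_*$, (13) bounds the right side below by $-2\beta a_n$, so (II) holds whenever $|Y_n(j)|\ge a_n/4$. We may therefore assume $a_n>a_*$ and $|Y_n(j)|<a_n/4$.

Call the last $\lceil3/\Delta\rceil$ steps before $n$ *recent*. They have $a_k\ge e^{-4}a_*$, $\gamma_k\ge0.9$ and $p_{nk}\ge c/N$, and their total weight is at least $0.95$. A *wall site* at step $k$ is a site of $j+\Omega$ with $m_k\le0.9$ that lies within distance $\rho$ of a site with $m_k\ge-0.9$. By (14), each wall site at a recent step contributes at least $0.05$ to the inner sum in (15).

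Let $\theta>0$ be a small constant depending on $d$. If some recent step has at least $\theta\rho K^{d-1}$ wall sites, then (15) gives
$$Y_n'(i)-Y_n(j)\ge\tfrac34h+a_n\big(c\theta h^2N^{-3}-2\beta\big).$$
This proves (I), because $A=2d+8$. We finish by showing that such a step exists.

Suppose it does not. For recent $k$, let $S$ be the set of sites in $j+\Omega$ with $m_k\ge-0.9$. By the discrete isoperimetric inequality, its outer boundary in this cube has at least $c\min\{|S|,Q-|S|\}/K$ sites. Iterating, its $\rho$-neighborhood adds at least $c(\rho/K)\min\{|S|,Q-|S|\}$ sites, all of them wall sites. Sites with $|m_k|\le0.9$ are also wall sites. Hence there is a sign $\chi_k$ such that $\chi_km_k>0.9$ on $j+\Omega$, apart from at most $C\theta Q$ exceptional sites.

For small $\theta$, it follows that $\chi_kJm_k(j')\ge0.8$ whenever $|j'-j|\le K/(100d)$. If $k$ and $k+1$ are recent, choose such a $j'$ that is exceptional at neither step. By (2),
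$$\chi_kY_{k+1}(j')\ge(0.7\delta-2\beta)a_{k+1}-2N-2>0,$$
so $\chi_{k+1}=\chi_k$. All recent signs agree, and (1) gives
$$|Y_n(j)|\ge(0.95\cdot0.9\cdot0.8-0.05-\beta)a_n-N-1>a_n/4 .$$
This contradiction completes the induction. The lemma follows from (13) for the $N$-pair $(0,0)$. ∎

**Proof of Theorem 2.** We have $m_n\le D_n\le m_n+2g_n$. By monotonicity, the guided solution lies between the solutions of (1) with unit gains and fields $0$ and $2H^g$. In particular, $M(g)\ge0$.

The hypothesis gives $g_k\le N^{-A}(1+1/a_k)$. With $h,\beta$ as in Lemma 8,
$$2H_n^g\le2N^{-A}(a_n+N)\le h+\beta a_n .$$
Applying that lemma with $H=2H^g$ and $H'=2h$ yields $M(g)\le\mathbb E\,m^{2h}_N(0)+C/N$.

The output at the origin depends only on the variables $\xi_n(j)$ with $|j|\le(N+1)K$. There are at most $(N+1)^{d+1}Q$ of them. Adding the field $2h$ amounts to shifting them by $2h/\sqrt Q$ for $n=0$, and by $2h\sqrt{(1-\lambda)/(1+\lambda)}/\sqrt Q$ for $n\ge1$. This shift has Euclidean norm at most $2h(N+1)^{(d+1)/2}\le C/N$, which bounds the total variation distance between the two Gaussian laws. Since $\mathbb E\,m_N^0(0)=0$, the theorem follows. ∎

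**Proof of Corollary 3.** Here $N\to\infty$, and eventually $K\ge N^A$. For part 2, early steps have $g_na_n\le N^{-A-2}$. Late steps have $g_n\le(N/\Delta)^{1/2}/a_n\le N^{-A}$, because $1/\Delta\le2N$. So Theorem 2 applies.

For DDIM, part 1 is Theorem 1. For DDPM, repeat the comparison at the end of its proof with the gains of the truncated pulse. From step $n_1$ on, the guided solution dominates the solution with field
$$H'_0=h_1,\qquad H'_{n+1}=\lambda H'_n+(1-\lambda)h_1\mathbf 1_{a_n\le N^{A+2}} .$$
This field satisfies $H_n'\ge h_1-\beta a_n$. Apply Lemma 8 with $H=h_1/2$, and then (12). ∎

## 6 Conclusion and Limitations

In the two-image patch model, the advantage of critical over random timing reaches its largest possible value. The soft mode amplifies the pulse only by a bounded factor near the crossing. The remaining amplification comes from later wall motion, so a finite crossover still produces a response that is discontinuous at zero guidance in the limit.

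The results concern large receptive fields and two constant images. They do not cover trained ImageNet networks, and they do not settle the nearest-neighbor Ising problem. Theorem 1 uses compactness and gives no rate. With polylogarithmically many steps, the smallest effective critical weight tends to zero and is at least an inverse power of $\log K$, but its order remains open. Theorem 2 requires $K\ge N^A$ and so does not pass to continuous time. We also do not know whether the DDPM tail can be removed entirely.

## Appendix A. Regularity of the threshold field

This appendix proves Lemma 4. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use two classical facts.

* **(H), Nelson's hypercontractivity.** The Ornstein–Uhlenbeck semigroup satisfies $\|T_s\phi\|_2\le\|\phi\|_{1+e^{-2s}}$.
* **(G), Dudley's bound with Gaussian concentration.** Suppose a finite centered Gaussian family has variances at most $v\le C$ and $L^2$-nets of size $(C/\zeta)^C$ at every scale $\zeta\le1$. Then its maximum modulus exceeds $C\sqrt{v\log(2+1/v)}+y$ with probability at most $e^{-y^2/(2v)}$.

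**Cells.** Partition $\Lambda$ into boxes $B$ with sides in $[K,2K)$. Partition the steps into runs $I$ of length $\lceil1/\Delta\rceil$, the last possibly shorter. For DDIM, keep only the first run, since the others carry no noise. A cell $b=B\times I$ with first step $k_b$ contributes to $G_n(i)$ the amount
$$\lambda^{n-k_b}\cdot Q^{-1/2}\sum_{k\in I,\ k\le n}\lambda^{k_b-k}\omega_k\sum_{j\in B\cap(i+\Omega)}\xi_k(j).\tag{16}$$
The second factor has variance at most $C$. For each $(n,i)$, the factors $\lambda^{n-k_b}$ of the contributing cells sum to at most $C$. Write $\nabla_b$ for the gradient in the variables of $b$. By the chain rule, every tame $f$ satisfies
$$\sum_b\|\nabla_bf\|\le C\quad\text{pointwise}.\tag{17}$$
Concentration gives $\|f-\mathbb Ef\|_q\le C_q$, which proves the first bound in (a).

**Approximation by few cells.** Let $f$ be tame, $s\in(0,1]$ and $\mu>0$. Put
$$\mathcal J=\{b:\mathbb E\|\nabla_bf\|>\mu\},\qquad \hat f=\mathbb E[T_sf\mid\xi_{\mathcal J}].$$
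Then $|\mathcal J|\le C/\mu$ by (17). We claim that
$$\|f-T_sf\|_q\le C_q\sqrt s,\qquad\|T_sf-\hat f\|_2^2\le C\mu^{\tanh s}.\tag{18}$$

For the first bound, rotate $\xi$ toward an independent copy through the angle $\arccos e^{-s}\le\sqrt{2s}$. At each angle, the velocity is a standard Gaussian independent of the position. So the derivative of $f$ has $L^q$ norm at most $C_q$, and integration and Jensen's inequality give the bound.

For the second, apply the Poincaré inequality outside $\mathcal J$. Then use $\|\nabla_bT_sf\|\le T_s\|\nabla_bf\|$, (H) and (17):
$$\|T_sf-\hat f\|_2^2\le\sum_{b\notin\mathcal J}\big\|\,\|\nabla_bf\|\,\big\|^2_{1+e^{-2s}}\le C\sum_{b\notin\mathcal J}\big(\mathbb E\|\nabla_bf\|\big)^{1+\tanh s}\le C\mu^{\tanh s}.$$

**Proof of (b).** Let $F_i(G)$ be the translates and $f$ their average, which is tame. By stationarity, for every site $j$,
$$\sum_{i\in\Lambda}\sum_n\mathbb E\,\big|\partial F_i/\partial G_n(j)\big|\le1 .$$
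A cell affects $G$ at no more than $CK^d$ sites, so $\mathbb E\|\nabla_bf\|\le CR^{-d}$. Choose $\mu=CR^{-d}$ and $s=(\log R)^{-1/2}$. Then $\mathcal J$ is empty and $\hat f=\mathbb Ef$, and (18) gives the variance bound.

**Proof of the increment bound in (a).** Let $f=u_n(0)$ and $r=|e|/K\in(0,1]$. Choose $s=r^{1/4}$ and $\mu=\exp(-r^{-1/2})$. The second bound in (18) is then at most $C\exp(-r^{-1/4}/2)$. Interpolating with the moment bounds gives $\|f-\hat f\|_q\le C_qr^{1/8}$.

Let $\xi^e_k(j)=\xi_k(j+e)$. This array has the same law as $\xi$, and $u_n(e)=f(\xi^e)$. It remains to bound $\hat f(\xi^e)-\hat f(\xi)$. Tameness and (16) give
$$|\hat f(\xi^e)-\hat f(\xi)|\le C\max_{b\in\mathcal J}\Gamma_b,$$
where
$$\Gamma_b=\max_{l\in I,\ B'\subset B}\Big|Q^{-1/2}\sum_{k=k_b}^{l}\lambda^{k_b-k}\omega_k\sum_{j\in B'}\big(\xi_k(j+e)-\xi_k(j)\big)\Big|$$
and $B'$ ranges over boxes.

Each variable in this maximum has variance at most $C|B'\triangle(B'+e)|/Q\le Cr$. Parametrize the family by $l\Delta$ and the corners of $B'/K$. These $2d+1$ parameters range over a set of bounded diameter, and squared $L^2$ distances are at most $C$ times parameter distances. So (G) applies. A union bound over $|\mathcal J|\le C\exp(r^{-1/2})$ cells gives $\|\max_{b\in\mathcal J}\Gamma_b\|_q\le C_qr^{1/4}$. The triangle inequality completes the proof. ∎
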